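\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cS{{\mathcal S}}
\def\cE{{\mathcal E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title[Sharp tail bound for chaos without replacement]{A sharp Gaussian tail bound for chaos based on sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a chaos of order 2 whose signs are obtained by drawing half of the indices without replacement. We prove that its tail is at most a constant times the tail of the associated Gaussian chaos, at the same threshold. The constant tends to one in the far tail, uniformly in the coefficients and in the sample size. As a consequence, we find the exact asymptotic form of an exponential inequality of Hodara and Reynaud-Bouret.
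\end{abstract}

\maketitle

\section{Introduction}

Permutation tests are calibrated by the conditional distribution of a statistic under a random relabelling of the data. Limit theorems for such distributions are classical \cite{Hoeff51}, and Bernstein inequalities are known for permuted sums \cite{albert}. For U-statistics of order 2, the two-sample problem leads to a quadratic form in random signs whose sum is zero. Hodara and Reynaud-Bouret \cite{HRB} proved an exponential inequality for this chaos. It involves the largest coefficient, an unspecified constant and a logarithm of the sample size.

Better orders of magnitude are available. Hanson--Wright inequalities follow from convex concentration \cite{Adam} or from functional inequalities on the multislice \cite{SS}. Permuted U-statistics are treated by a coupling in \cite{KBW}, and general double-indexed permutation statistics by decoupling in \cite{ZXDH}. All these results lose a constant factor in the exponent, so they bound a small probability only by a power of its true value. Estimates with small relative error are obtained in \cite{LSX}, for a normal limit and in a moderate deviation zone.

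More is known for linear statistics. Hoeffding bounds with asymptotically exact exponent hold for weighted sums of exchangeable variables \cite{Barber,LK}. For independent signs, Pinelis \cite{Pin94}, building on Eaton \cite{Eaton}, bounded the tail of a weighted sum by a constant times the Gaussian tail. Some positive quadratic forms are also covered in \cite{Pin94,CLT}. He later proved a conjecture of Efron: for weighted sums, the constant can be replaced by a factor that tends to one with the threshold \cite{Pin12}.

We prove the analogue of this last result for chaos based on sampling without replacement, with no assumption on the coefficients. The first ingredient is the martingale obtained by revealing the signs in random order, used for linear statistics by Barber \cite{Barber} (see Section 3.1). It compares the chaos with a slightly dilated Gaussian chaos. We remove the dilation by strengthening a moment inequality of \cite{Pin06}, and we pass from moments to tails, in the spirit of \cite{Pin94}, through a regularity property of Gaussian quadratic forms. An argument based on exchangeable pairs \cite{Stein,Chat} then brings the constant down to one.

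\section{Notation and main result}

Let $n\geq4$ be even and let $(a_{i,j})_{1\leq i\neq j\leq n}$ be real numbers. Let $\varepsilon$ be uniformly distributed on the vectors of $\{-1,1\}^n$ with sum zero, and set
$$Z=\sum_{i\neq j}\varepsilon_i\varepsilon_ja_{i,j}.$$
Symmetrizing the coefficients does not change $Z$, so we assume $a_{i,j}=a_{j,i}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Theorem 1 of \cite{HRB} states that for all $x>0$,
\begin{equation}\label{old}
\P\Big(Z\geq cn\max_{i\neq j}|a_{i,j}|\,(x+\log n)\Big)\leq Ce^{-x}.
\end{equation}

We center the coefficients as in \cite{SR}. With $a_{i\cdot}=\sum_{j\neq i}a_{i,j}$ and $a_{\cdot\cdot}=\sum_ia_{i\cdot}$, let
$$A_{i,i}=0,\qquad A_{i,j}=a_{i,j}-\frac{a_{i\cdot}+a_{j\cdot}}{n-2}+\frac{a_{\cdot\cdot}}{(n-1)(n-2)}\quad(i\neq j).$$
The matrix $A$ is symmetric and its rows sum to zero. Put $q(x)=x^\top Ax$ and $\sigma^2=\sum_{i,j}A_{i,j}^2$. The difference $a_{i,j}-A_{i,j}$ has the form $c_i+c_j$, and $\sum_{i\neq j}(c_i+c_j)\varepsilon_i\varepsilon_j=-2\sum_ic_i$ is not random. Since $\E\varepsilon_i\varepsilon_j=-1/(n-1)$ for $i\neq j$, we get
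$$Z-\E Z=q(\varepsilon),\qquad \E Z=-\frac{a_{\cdot\cdot}}{n-1}.$$
The arrays $A$ and $a-A$ are orthogonal, and the entries of $a-A$ sum to $a_{\cdot\cdot}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{norms}
\sigma^2+(\E Z)^2\leq\frac n{n-1}\sum_{i\neq j}a_{i,j}^2\leq n^2\max_{i\neq j}a_{i,j}^2 .
\end{equation}
We assume $A\neq0$, since otherwise $Z$ is constant.

\subsection{Bootstrap point of view}

Take $a_{i,j}=k(X_i,X_j)$ for a kernel $k$ and the pooled observations of two samples of size $n/2$. Given the data, $Z$ has the permutation distribution of the two-sample statistic considered in \cite{HRB}, and its tail at the observed value is the permutation $p$-value. In practice this $p$-value is often approximated by the tail of a weighted sum of chi-square variables, the weights being eigenvalues of a centered kernel matrix \cite{GFHS}. Our result says that, with the matrix $A$, the far tail of this approximation cannot underestimate the exact $p$-value by more than a factor close to one, whatever the data and the kernel.

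\subsection{Gaussian chaos}

Let $g$ be a standard Gaussian vector in $\R^n$ and let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of $A$. They sum to zero, so $\lambda_1>0>\lambda_n$. The Gaussian chaos associated with $Z$ is
$$W=q(g)\overset{d}{=}\sum_{k=1}^n\lambda_k(g_k^2-1).$$
The computation of Laurent and Massart \cite[Lemma 1]{LM} gives, for $0\leq s<1/(2\lambda_1)$ and $x>0$,
\begin{equation}\label{LM}
\log\E e^{sW}\leq\frac{s^2\sigma^2}{1-2s\lambda_1},\qquad \P\big(W\geq2\sigma\sqrt x+2\lambda_1x\big)\leq e^{-x}.
\end{equation}
(A negative eigenvalue contributes at most $s^2\lambda_k^2$ to the first bound.) In particular,
\begin{equation}\label{crude}
\P(|W|\geq z\sigma)\leq2e^{-z/4}\qquad\text{for }z\geq4.
\end{equation}

\subsection{Main result}

\begin{theo}\label{main}
There is an absolute constant $C$ such that for all $t\geq0$,
$$\P(Z-\E Z\geq t)\leq\left(1+\frac{C}{(1+t/\sigma)^{1/30}}\right)\P(W\geq t).$$
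\end{theo}

The lower tail is obtained by changing the sign of the coefficients. We have not tried to optimize the exponent $1/30$.

The leading constant $1$ cannot be lowered. Indeed, fix nonzero real numbers $\kappa_1,\dots,\kappa_m$. When $2^m$ divides $n$, choose orthogonal vectors $v^1,\dots,v^m\in\{-1,1\}^n$ with sum zero, and take
\begin{equation}\label{example}
a_{i,j}=\sum_k\kappa_kv_i^kv_j^k,\qquad\text{so that}\qquad A=\sum_k\kappa_k\Big(v^k(v^k)^\top-\frac n{n-1}\Pi\Big),
\end{equation}
where $\Pi$ is the orthogonal projection onto the vectors with sum zero. By the combinatorial central limit theorem \cite{Hoeff51}, $(Z-\E Z)/n$ converges in distribution to $\sum_k\kappa_k(g_k^2-1)$, and so does $W/n$.

The correction term cannot be dropped either. For $n=4$, $m=1$, $\kappa_1=1$ and $t=32/3$, we have $\P(Z-\E Z\geq t)=1/3$, whereas $\P(W\geq t)\leq\P(g_1^2\geq4)<0.05$.

Theorem \ref{main} gives the exact asymptotic form of \eqref{old}.

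\begin{corollary}\label{cor}
As $x\to\infty$,
$$\sup_{n,\ a\neq0}\ \P\Big(Z\geq2nx\max_{i\neq j}|a_{i,j}|\Big)\sim\frac{e^{-x}}{\sqrt{e\pi x}}.$$
In particular, this supremum is at most $Ce^{-x}/\sqrt{1+x}$ for all $x>0$.
\end{corollary}

If one accepts a small change of threshold, all constants can be made explicit. Let
$$\alpha_n=1-\frac2{n-1}\sum_{k=2}^n\frac1k .$$
This sequence increases from $\alpha_4=5/18$, and $1-\alpha_n\leq2\log(n)/(n-1)$.

\begin{theo}\label{explicit}
Let $\xi$ be an exchangeable random vector in $[-1,1]^n$, for instance $\xi=\varepsilon$. For all $t\geq0$ and $x>0$,
$$\P\big(\alpha_nq(\xi)\geq t\big)\leq16\,\P(W\geq t),\qquad \P\big(\alpha_nq(\xi)\geq2\sigma\sqrt x+2\lambda_1x\big)\leq e^{-x}.$$
\end{theo}

This also applies to $q(\xi)$ when $\xi$ labels two samples of different sizes, but we do not claim that it is sharp in that case.

\section{Comparison with the Gaussian chaos}

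\subsection{Coupling}

In this section $\xi$ is exchangeable with values in $[-1,1]^n$. Let $(r_1,\dots,r_n)$ be a uniform random permutation of $\{1,\dots,n\}$, with $\xi$, $r$ and $g$ independent. As in \cite{Barber}, we reveal the coordinates by decreasing value of $r_i$ and set
$$d_i=\xi_i-\frac1{r_i}\sum_{l:\,r_l\leq r_i}\xi_l .$$
Let $\mathcal F_i$ be generated by $r$, by $\sum_l\xi_l$ and by the $\xi_l$ with $r_l>r_i$. The $d_l$ with $r_l>r_i$ are determined by $\mathcal F_i$. By exchangeability, given $\mathcal F_i$, the variable $d_i$ is centered and lies in an interval of length $2$.

\begin{lemma}\label{coupling}
Let $\beta=(1+\alpha_n)/2$. There is $\alpha\in[\alpha_n,1]$, depending only on $n$, such that
$$\E[Ad\mid\xi]=\beta A\xi,\qquad\E[q(d)\mid\xi]=\alpha\,q(\xi).$$
\end{lemma}

\begin{proof}
Write $d=M\xi$, where $M=I-N$ and $N_{i,l}=1_{r_l\leq r_i}/r_i$. The matrix $\E M$ commutes with permutation matrices, vanishes on constant vectors and has trace $n-\sum_{k\leq n}1/k=(n-1)\beta$. Hence $\E M=\beta\Pi$, which gives the first identity.

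The $(k,l)$ entry of $\E[M^\top AM]$ is $\sum_{i\neq j}A_{i,j}\E[M_{i,k}M_{j,l}]$. The last expectation depends only on which of the four indices coincide, and we group the pairs $(i,j)$ accordingly. If $k=l$, the sum of the $A_{i,j}$ over each group is zero. If $k\neq l$, it is $A_{k,l}$, $-A_{k,l}$ or $2A_{k,l}$, according as $\{i,j\}$ and $\{k,l\}$ have two, one or no common elements. Therefore $\E[M^\top AM]=\alpha A$, with the same $\alpha$ for all symmetric matrices with zero diagonal and zero row sums.

To estimate $\alpha$, use the matrix $xy^\top+yx^\top$ with $x=e_1-e_2$ and $y=e_3-e_4$. Put $\nu=1/\min(r_1,r_2)$ and $\nu'=1/\min(r_3,r_4)$. Then $x^\top Nx=\nu$ and $y^\top Ny=\nu'$. Evaluating the matrix identity at $(x,y)$ gives
$$4\alpha=\E\big[(2-\nu)(2-\nu')+(x^\top Ny)(y^\top Nx)\big].$$
The nonzero coordinates of $Ny$ have the same sign, and $|(Ny)_i|\leq1/r_i$. Thus $|x^\top Ny|\leq\nu$, and likewise $|y^\top Nx|\leq\nu'$. The bracket therefore lies between $4-2\nu-2\nu'$ and $4$. Finally,
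$$\E\nu=\E\nu'=\sum_{k=1}^n\frac{2(n-k)}{n(n-1)k}=1-\alpha_n.\qedhere$$
\end{proof}

The coupling yields the following comparison.

\begin{proposition}\label{gene}
\emph{(i)} For $s\in\R$ and $f(y)=(y-s)_+^5$ or $f(y)=e^{sy}$, we have $\E f(\alpha q(\xi))\leq\E f(W)$.

\emph{(ii)} Let $1\leq\gamma\leq3/2$ and $\rho=\sqrt{\gamma/\alpha}$. For all $\tau\geq0$ and $s\in\R$,
$$\E\big(\gamma q(\xi)+2\tau\rho\beta\,g^\top A\xi+\tau^2q(g)-s\big)_+^6\leq e^{Cn(\rho-1)^2}\,\E\big((1+\tau^2)W-s\big)_+^6 .$$
\end{proposition}

The cost in (ii) is quadratic in $\rho-1$. Since $0\leq\rho-1\leq C(\gamma-1+\log(n)/n)$, the exponential factor is bounded for $\gamma\leq1+n^{-1/2}$, and it is at most $1+C\log^2(n)/n$ for $\gamma=1$. The parameter $\tau$ will be used to control $|A\varepsilon|$ on tail events.

\subsection{Proof of Proposition \ref{gene}}

We use the one-step case of \cite[Theorem 2.1]{Pin06}: if $X$ is centered and takes its values in an interval of length $2$, then
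\begin{equation}\label{pinelis}
\E(b+X)_+^5\leq\E(b+g_1)_+^5\qquad\text{for all }b\in\R.
\end{equation}
For the sixth power there is enough room to dilate $X$.

\begin{lemma}\label{dilate}
For such an $X$, all $b\in\R$ and all $1\leq\rho\leq3$,
$$\E(b+\rho X)_+^6\leq\big(1+C(\rho-1)^2\big)\,\E(b+g_1)_+^6 .$$
\end{lemma}

\begin{proof}
By convexity we may assume that $X$ takes only the values $\pm1-\mu$, where $|\mu|\leq1$. The left side vanishes for $b<-6$, so let $b\geq-6$ and $\ell=1+b_+$. Put $J(b)=\E(b+g_1)_+^6-\E(b+X)_+^6$. By \eqref{pinelis}, $J$ is nondecreasing, and $J(-6)=\E(g_1-6)_+^6>0$.

We have $\E X^2=1-\mu^2$, $|\E X^3|\leq2|\mu|$ and $\E X^4=(1-\mu^2)(1+3\mu^2)\leq1+2\mu^2$. For $b\geq6$, expanding the sixth powers gives
\begin{align*}
J(b)&\geq15b^4\mu^2-40b^3|\mu|+30b^2(1-\mu^2)-Cb\\
&\geq b^2\big(14b^2\mu^2-40b|\mu|+30\big)-Cb\ \geq\ \tfrac{10}7b^2-Cb .
\end{align*}
Consequently $J(b)\geq c\ell^2$ for all $b\geq-6$. Since $X$ is centered,
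$$\frac{\partial}{\partial\rho}\E(b+\rho X)_+^6=6\,\E\big[X\big((b+\rho X)_+^5-b_+^5\big)\big]\leq C\ell^4 .$$
It follows that
$$\E(b+\rho X)_+^6-\E(b+g_1)_+^6\leq C(\rho-1)\ell^4-c\ell^2\leq C(\rho-1)^2\ell^6 .$$
We conclude by noting that $\E(b+g_1)_+^6\geq c\ell^6$ for $b\geq-6$.
\end{proof}

We now prove (ii). Note that $\rho\leq3$, because $\alpha\geq5/18$. Let $g'$ be an independent copy of $g$. In $q(\rho d+\tau g)$, replace the $\rho d_i$ by the $g_i'$ one at a time, by increasing value of $r_i$. This is the classical replacement argument (see \cite{Eaton}, and \cite{Ziemann} for quadratic forms).

Since $A$ has zero diagonal, $q$ is affine in each coordinate. When coordinate $i$ is replaced, the other coordinates are fixed once we condition on $\mathcal F_i$, $g$ and $(g'_l)_{l\neq i}$. Lemma \ref{dilate}, applied to $\pm d_i$ after rescaling, shows that each step costs a factor at most $1+C(\rho-1)^2$. Hence
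$$\E\big(q(\rho d+\tau g)-s\big)_+^6\leq e^{Cn(\rho-1)^2}\,\E\big(q(g'+\tau g)-s\big)_+^6 .$$
On the right, $q(g'+\tau g)$ is distributed as $(1+\tau^2)W$. On the left, apply Jensen's inequality given $(\xi,g)$ and Lemma \ref{coupling}. This proves (ii). For (i), repeat the argument with $\rho=1$ and $\tau=0$, using \eqref{pinelis} or Hoeffding's lemma in place of Lemma \ref{dilate}. \qed

\subsection{The tail of the Gaussian chaos}

Let $F(t)=\P(W\geq t)$. This function need not be log-concave, but it has the following property.

\begin{proposition}\label{tail}
For every $t\in\R$ there is $h\in(0,1)$ such that, with $\theta=h/(2\lambda_1)$ and $Y_0=\theta(W-t)$, for all $y\geq0$,
\begin{align}
\P(Y_0\geq y)&\leq e^{-y}F(t),\label{right}\\
\P(Y_0\geq-y)&\leq\min\Big\{\frac{e^y}{1-h},\ \sqrt{\pi(1+y/h)}\,e^{y/h}\Big\}F(t)\leq C(1+y)e^yF(t).\label{left}
\end{align}
\end{proposition}

\begin{proof}
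By scaling, assume $\lambda_1=1/2$. Consider
$$H(s)=\E e^{-(s-W)_+}=(2\pi)^{-n/2}\int_{\R^n}\exp\Big(-\max\Big\{\frac{|x|^2}2,\ \frac{|x|^2}2-q(x)+s\Big\}\Big)dx .$$
The maximum is convex in $(x,s)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $H$ is log-concave. As $W$ has no atoms, $H'=F-H$. Thus $-H'/H=1-F/H$ is nondecreasing. It takes its values in $(0,1)$, because $W$ is unbounded on both sides. Let $h$ be its value at $t$. Then for all $s$,
$$H(s)\leq H(t)e^{-h(s-t)}=\frac{F(t)}{1-h}\,e^{-h(s-t)}.$$
For $s\geq t$ we have $F(s)\leq(1-h)H(s)$, which gives \eqref{right}. For $s\leq t$, the inequality $F\leq H$ gives the first term of the minimum.

Now let $T(s)=\P(g_1^2/2\geq s)$. For $s\geq0$ we have $T(s)=\int_0^\infty e^{-s-u}(\pi(s+u))^{-1/2}du$. This is a mixture of log-convex functions, hence is log-convex on $[0,\infty)$, and $T(0)=1$. Together with Jensen's inequality, this gives
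\begin{equation}\label{T}
T(s+s')\geq T(s)T(s'),\qquad T(s)\geq\frac{e^{-s}}{\sqrt{\pi(1+s)}}\qquad(s\geq0,\ s'\in\R),
\end{equation}
the case $s'<0$ being trivial. Since $W$ is distributed as $g_1^2/2$ plus an independent variable, we get $F(t)\geq T(s)F(t-s)$. With $s=y/h$, this gives the second term of the minimum.

For the last inequality in \eqref{left}, use the first term if $1-h\geq1/(2+y)$. Otherwise $y/h\leq y+1$, and we use the second.
\end{proof}

Integrating these bounds gives, for $y\geq0$,
\begin{equation}\label{moments}
\E(Y_0-y)_+^6\leq6!\,e^{-y}F(t),\qquad\E(Y_0+y)_+^6\leq C(1+y)e^yF(t).
\end{equation}

\section{Proof of Theorem \ref{main}}

\subsection{A constant factor}

By Proposition \ref{gene}(ii) with $\tau=0$ and by \eqref{moments}, for all $t\in\R$ and $1\leq\gamma\leq1+n^{-1/2}$,
\begin{equation}\label{constant}
\P(\gamma q(\varepsilon)\geq t)\leq\E\big(1+\theta(\gamma q(\varepsilon)-t)\big)_+^6\leq C\,\E(1+Y_0)_+^6\leq CF(t).
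\end{equation}
This proves the theorem when $z=t/\sigma$ is bounded. From now on we fix $t$ such that $z$ exceeds a sufficiently large absolute constant. We may also assume that $\P(q(\varepsilon)\geq t)\geq F(t)$.

Let $\theta$ be given by Proposition \ref{tail} and put $L=\theta t$. By \eqref{crude} and \eqref{left},
$$\tfrac12\leq F(-t)\leq Ce^{4L}F(t)\leq Ce^{4L-z/4}.$$
By \eqref{constant} at the threshold $(1+n^{-1/2})t$, and by \eqref{right},
$$F(t)\leq\P(q(\varepsilon)\geq t)\leq CF\big((1+n^{-1/2})t\big)\leq Ce^{-L/\sqrt n}F(t).$$
Therefore
\begin{equation}\label{range}
cz\leq L\leq C\sqrt n,\qquad\text{and hence}\qquad\frac Ln+\frac{\log^2n}n\leq\frac Cz .
\end{equation}

For a random variable $U$, write $\av U=\E U/F(t)$. Define
$$Y=\theta(q(\varepsilon)-t),\quad u=\theta A\varepsilon,\quad v=\frac2L\sum_iu_i^2,\quad w=\frac1L\sum_iu_i\tanh(2u_i).$$
Note that $0\leq w\leq v$. Our goal is to bound $\av{1_{Y\geq0}}$. Proposition \ref{gene}(ii), \eqref{moments} and \eqref{range} give
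\begin{equation}\label{sixth}
\av{Y_+^6}\leq6!\,(1+C/z).
\end{equation}
We shall show that $v$ and $w$ are close to $1$ in the tail. It will follow that the distribution of $Y$ is locally close to a multiple of $e^{-y}dy$, and \eqref{sixth} will bound that multiple. We use the parameter and the weights
$$\eta=z^{-1/10},\qquad\phi=\min\big(1,e^{(1+\eta)Y}\big),\qquad\phi_0=\min\big(1,e^{(1+\eta/2)Y}\big).$$

\subsection{Upper bound on $v$}

Let $1\leq K\leq\eta^{-3}$. Apply Proposition \ref{gene}(ii) with $\gamma=1$ and $\tau^2=K/L$. After rescaling it reads, for all $s\in\R$,
\begin{equation}\label{noise}
\av{\big(Y+\rho\beta\sqrt{2Kv}\,G+R-s\big)_+^6}\leq C\av{\big((1+K/L)Y_0+K-s\big)_+^6}.
\end{equation}
Here $G=g^\top u/|u|$ (or $g_1$ if $u=0$) is standard normal given $\varepsilon$, and $R=Kq(g)/t$. By \eqref{crude}, $\P(|R|>1\mid\varepsilon)\leq2e^{-z/(4K)}$. Moreover $\rho\beta\geq\beta\geq1-C/z$.

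First take $K=1$ and $s=-y-2$, with $y\geq0$. Given $\varepsilon$, the event $\{G\geq1,|R|\leq1\}$ has probability at least $1/10$. So \eqref{noise} and \eqref{moments} give
\begin{equation}\label{apriori}
\av{(1+v^3)1_{Y\geq-y}}\leq C(1+y)e^y .
\end{equation}
We integrate this against $e^{-(1+\eta/2)y}dy$. Since $\phi\leq\phi_0$ and $\phi Y^2\leq C\eta^{-2}\phi_0+Y_+^6$, we obtain
\begin{equation}\label{weights}
\av{\phi(1+v^3)}\leq\av{\phi_0(1+v^3)}\leq C\eta^{-2},\qquad\av{\phi Y^2}\leq C\eta^{-4}.
\end{equation}

Next take $K=\eta^{-3}$ and $s=2(1+\eta)K$, and put $B=\eta^{-3/2}$. As $K^2\leq CL$, the right side of \eqref{noise} is at most $Ce^{-(1+2\eta)K}$ by \eqref{moments}. The integrand on the left is at least $1$ whenever
$$Y\geq-B,\qquad v\geq1+\eta,\qquad|R|\leq1,\qquad G\geq m:=\frac{s+B+2}{\beta\sqrt s}.$$
We have $m^2/2\leq(1+\eta)K+B+C$, so that $\P(G\geq m)\geq cK^{-1/2}e^{-(1+\eta)K-B}$. This is more than twice $\P(|R|>1)$, because $z/K=\eta^{-7}$. Hence
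$$\av{1_{Y\geq-B}\,1_{v\geq1+\eta}}\leq C\sqrt K\,e^{B-\eta K}\leq C\eta^4 .$$
Since $\phi\leq1_{Y\geq-B}+e^{-\eta B/2}\phi_0$, this gives $\av{\phi1_{v\geq1+\eta}}\leq C\eta^4$. By the Cauchy--Schwarz inequality and \eqref{weights},
\begin{equation}\label{upper}
\av{\phi\,v\,1_{v\geq1+\eta}}\leq C\eta .
\end{equation}

\subsection{Exchanging two signs}

For a pair $(i,j)$ with $\varepsilon_i=1$ and $\varepsilon_j=-1$, let $\tilde\varepsilon=\varepsilon-2e_i+2e_j$. If $\Phi$ is a function of $\varepsilon$, its value at $\tilde\varepsilon$ is denoted by $\tilde\Phi$. For a quantity $U$ depending on $\varepsilon$ and on the pair, set
$$\cS U=\frac1{2(n-1)L}\sum_{i:\,\varepsilon_i=1}\ \sum_{j:\,\varepsilon_j=-1}U .$$
Because $\varepsilon$ is uniform, $\av{\cS U}$ is unchanged when the roles of $\varepsilon$ and $\tilde\varepsilon$ are exchanged in $U$. With $y_l=-4\varepsilon_lu_l$, we have
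$$\Delta:=\tilde Y-Y=y_i+y_j-8\theta A_{i,j}.$$
The rows of $A$ sum to zero. Hence the $y_l$ sum to $-2\theta q(\varepsilon)$ over each of the sets $\{l:\varepsilon_l=\pm1\}$, and the $A_{i,j}$ sum to $-q(\varepsilon)/4$ over the pairs. Thus $\cS\Delta=-\theta q(\varepsilon)/L=-(1+Y/L)$. By symmetry, for every function $\Phi$ of $\varepsilon$,
\begin{equation}\label{stein}
\av{\Phi\,(1+Y/L)}=\tfrac12\av{\cS[\Delta(\tilde\Phi-\Phi)]}.
\end{equation}

Since $\sum_ly_l^2=8Lv$, we obtain from \eqref{range}
\begin{gather*}
\cS(y_i^2+y_j^2)=\frac{2nv}{n-1},\qquad\cS\big[(8\theta A_{i,j})^2\big]\leq\frac{CL}{nz^2}\leq\frac C{z^3},\\
\cS(y_iy_j)=\frac{2(L+Y)^2}{(n-1)L}\leq\frac{C(1+Y^2)}z,\\
\cS\big[|y_iy_j|(|y_i|+|y_j|)\big]\leq Cv^{3/2}\sqrt{L/n}\leq Cv^{3/2}z^{-1/2}.
\end{gather*}
In particular $\cS(\Delta^2)\leq C(1+v)$.

Let $\Psi(y)=y\tanh(y/2)$. This even function has bounded second and third derivatives, with $\Psi(0)=0$ and $\Psi''(0)=1$. Therefore
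\begin{align*}
|\Psi(y+y')-\Psi(y)|&\leq C|y'|(|y|+|y'|),\\
|\Psi(y+y')-\Psi(y)-\Psi(y')-yy'|&\leq C|yy'|(|y|+|y'|).
\end{align*}
We use the first inequality and Cauchy--Schwarz to remove the term $8\theta A_{i,j}$ from $\cS\Psi(\Delta)$, and the second to separate $y_i$ from $y_j$. The main term is $\cS(\Psi(y_i)+\Psi(y_j))=nw/(n-1)$. The same argument applies to $y^2/2$, with $v$ in place of $w$. We get
$$\cE:=\big|\tfrac12\cS(\Delta^2)-v\big|+\big|\cS\Psi(\Delta)-w\big|\leq Cz^{-1/2}(1+v^3)+Cz^{-1}Y^2 .$$
By \eqref{weights} and \eqref{range},
\begin{equation}\label{errors}
\av{\phi\,\cE}+\av{\phi\,|Y|/L}\leq C\eta^3 .
\end{equation}

\subsection{Lower bound on $w$}

Let $\chi\in[0,1]$ be a $(C/\eta)$-Lipschitz function of $\sqrt w$, equal to $1$ when $w\leq1-2\eta$ and to $0$ when $w\geq1-\eta$. The map $x\mapsto\sqrt{x\tanh(2x)}$ is Lipschitz. Hence
$$|\tilde\chi-\chi|\leq\frac{C|\tilde u-u|}{\eta\sqrt L}\leq\frac{C\theta}{\eta\sqrt L}\big(|Ae_i|+|Ae_j|\big),$$
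so that $\cS[(\tilde\chi-\chi)^2]\leq C\theta^2\sigma^2/(\eta L)^2=C/(\eta z)^2$. By Cauchy--Schwarz and \eqref{weights},
\begin{equation}\label{slow}
\av{\phi\,\cS|\Delta(\tilde\chi-\chi)|}\leq C\eta^7 .
\end{equation}

As a function of $Y$, $\log\phi$ is $(1+\eta)$-Lipschitz. So
$$\frac{|\tilde\phi-\phi|}{\tilde\phi+\phi}\leq\tanh\frac{(1+\eta)|\Delta|}2\leq(1+\eta)\tanh\frac{|\Delta|}2,$$
and consequently
$$\Delta(\tilde\phi\tilde\chi-\phi\chi)\leq(\tilde\phi+\phi)\Big[(1+\eta)\Psi(\Delta)\frac{\tilde\chi+\chi}2+\frac{|\Delta(\tilde\chi-\chi)|}2\Big].$$
The bracket is symmetric in $\varepsilon$ and $\tilde\varepsilon$. Since $\Psi(\Delta)\leq|\Delta|$, it is at most $(1+\eta)\chi\Psi(\Delta)+2|\Delta(\tilde\chi-\chi)|$. Apply \eqref{stein} to $\Phi=\phi\chi$, and use symmetry, \eqref{errors} and \eqref{slow}. This gives
$$\av{\phi\chi}\leq(1+\eta)\av{\phi\chi w}+C\eta^3\leq(1-\eta^2)\av{\phi\chi}+C\eta^3 ,$$
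that is,
\begin{equation}\label{lower}
\av{\phi\chi}\leq C\eta .
\end{equation}

\subsection{End of the proof}

Since $0\leq w\leq v$, we have
$$|v-1|+|w-1|\leq4\eta+2\chi+2v1_{v\geq1+\eta}.$$
Moreover $\min(y^2,y^4)\leq C(y^2/2-\Psi(y))$, so that
$$D:=\big|\tfrac12\cS(\Delta^2)-1\big|+\cS\min(\Delta^2,\Delta^4)\leq C\big(|v-1|+|w-1|+\cE\big).$$
As $1_{Y\geq-1}\leq C\phi$, the bounds \eqref{apriori}, \eqref{upper}, \eqref{errors} and \eqref{lower} yield
\begin{equation}\label{diffusive}
\av{(D+|Y|/L)\,1_{Y\geq-1}}\leq C\eta .
\end{equation}

Let $f$ be a $C^3$ function that vanishes on $(-\infty,-1]$ and is bounded by $\Lambda$, together with its first three derivatives. The error bound for the trapezoidal rule gives
$$\Big|\Delta\big(f(\tilde Y)-f(Y)\big)-\frac{\Delta^2}2\big(f'(\tilde Y)+f'(Y)\big)\Big|\leq C\Lambda\min(\Delta^2,\Delta^4)\big(1_{\tilde Y\geq-1}+1_{Y\geq-1}\big).$$
From \eqref{stein} with $\Phi=f(Y)$, symmetry and \eqref{diffusive}, we deduce
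\begin{equation}\label{ode}
\big|\av{f(Y)-f'(Y)}\big|\leq C\Lambda\eta .
\end{equation}

It remains to choose $f$. Fix a smooth function $\zeta:\R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $\delta=\eta^{1/3}$, let
$$\psi_1(y)=\zeta(-y/\delta),\qquad\psi_2(y)=\frac{y_+^6}{6!}\,\zeta(y-\delta^{-1/3}),\qquad\kappa=\frac{\int\psi_1(y)e^{-y}dy}{\int\psi_2(y)e^{-y}dy}.$$
The numerator is at most $e^\delta$ and the denominator is at least $1-C\delta$, so $\kappa\leq1+C\delta$. Put $\psi=\psi_1-\kappa\psi_2$ and $f(y)=e^y\int_y^\infty\psi(s)e^{-s}ds$. Then $f-f'=\psi$, and $f$ vanishes on $(-\infty,-\delta]$ by the choice of $\kappa$. The functions $\psi$, $\psi'$ and $\psi''$ are bounded by $C\delta^{-2}$, so \eqref{ode} applies with $\Lambda=C\delta^{-2}$. Using \eqref{sixth}, we obtain
$$\frac{\P(Z-\E Z\geq t)}{\P(W\geq t)}\leq\av{\psi_1(Y)}\leq\kappa\,\frac{\av{Y_+^6}}{6!}+C\eta\delta^{-2}\leq1+C\delta .$$
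Since $\delta=z^{-1/30}$, the theorem is proved. \qed

\section{Proofs of Corollary \ref{cor} and Theorem \ref{explicit}}

\subsection{Proof of Corollary \ref{cor}}

Recall that $T(s)=\P(g_1^2\geq2s)$, so that $T(x+\frac12)\sim e^{-x}/\sqrt{e\pi x}$. In example \eqref{example} with $m=1$ and $\kappa_1=1$, the variable $Z/n$ converges in distribution to $g_1^2-1$. The supremum is therefore at least $T(x+\frac12)$.

For the upper bound, consider any sequence of triples $(n,a,x)$ with $x\to\infty$, normalized by $n\max|a_{i,j}|=1$. By \eqref{norms}, $\sigma^2+(\E Z)^2\leq1$. In particular, constant variables $Z$ may be discarded. Theorem \ref{main} gives
$$\P(Z\geq2x)\leq(1+o(1))\,\P(W+\E Z\geq2x).$$
Passing to a subsequence, we may assume that $\lambda_1$ converges. If the limit is smaller than $1$, then \eqref{LM} with a fixed $s$ slightly larger than $1/2$ bounds the last probability by $O(e^{-2sx})=o(T(x+\frac12))$.

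If $\lambda_1\to1$, let
$$U=\frac12\Big(1-\lambda_1+\E Z+\sum_{k\geq2}\lambda_k(g_k^2-1)\Big).$$
Since $(\E Z)^2+\sum_{k\geq2}\lambda_k^2\to0$, the variable $U$ tends to $0$ in probability, and $\E e^{4|U|}$ is eventually bounded. By $\lambda_1\leq1$ and \eqref{T},
$$\P(W+\E Z\geq2x)\leq\E\,T(x+\tfrac12-U)\leq T(x+\tfrac12)\,\E\frac1{T(U_+)}.$$
Finally $1/T(U_+)\leq Ce^{2|U|}$, so the last expectation tends to $1$ by uniform integrability. \qed

\subsection{Proof of Theorem \ref{explicit}}

The thresholds are nonnegative and $\alpha\geq\alpha_n$, so we may replace $\alpha_n$ by $\alpha$. By Proposition \ref{gene}(i), $\alpha q(\xi)$ satisfies the Laplace transform bound in \eqref{LM}. This gives the second inequality.

For the first, Proposition \ref{gene}(i) gives
$$\P(\alpha q(\xi)\geq t)\leq\E(1+Y_0/4)_+^5=\frac54\int_{-4}^\infty(1+y/4)^4\,\P(Y_0\geq y)\,dy .$$
By \eqref{right}, the range $y\geq0$ contributes at most $4.03\,F(t)$. For the range $y\leq0$ we use \eqref{left}. If $h\leq4/5$, its contribution divided by $F(t)$ is at most
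$$\frac{25}4\int_0^4(1-y/4)^4e^y\,dy<11.9 .$$
If $h>4/5$, a change of variable and the Cauchy--Schwarz inequality bound the same ratio by
$$\int_0^5(1-y/5)^4\sqrt{\pi(1+y)}\,e^y\,dy\leq\sqrt{\pi\cdot3.19\cdot8.19}<9.1,$$
because $\int_0^5(1-y/5)^4e^ydy<3.19$ and $\int_0^5y(1-y/5)^4e^ydy=5$. In both cases the total is less than $16F(t)$. \qed

\end{document}
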